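# Finite-sample family-wise error rate control in Gaussian graphical model selection at any condition number

Claude

*Autonomous unpublished manuscript*

## Summary

The radius of a distributionally robust optimization (DRO) problem has been linked to the family-wise error rate of the graphical lasso, in fixed dimension and as the sample size grows. We show that, when the transport cost is built from small blocks of variables and the penalty may depend on the edge, this error rate can be held below $\alpha$ for every sample size and every dimension. The guarantee needs no eigenvalue, irrepresentability or minimum signal condition. With blocks of bounded size the method runs in polynomial time and covers sparse walk-summable models, Bayesian networks of bounded in-degree and graphs of bounded treewidth. For walk-summable and for well-conditioned models, a refinement nearly matches a test that is told the true neighborhoods. Lower bounds show that both detection thresholds have the optimal order, and that the second has the optimal leading constant.

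## 1 Introduction

Let $X\sim\mathcal N(0,\Sigma)$ take values in $\mathbb R^d$, and let $\Omega=\Sigma^{-1}$. The graph of $X$ joins $i$ and $j$ when $\Omega_{ij}\ne0$. The strength of an edge is measured by the partial correlation $\rho_{ij}=-\Omega_{ij}/\sqrt{\Omega_{ii}\Omega_{jj}}$. For a graph selected from $n$ observations, the *family-wise error rate* (FWER) is the probability that it contains a false edge.

The graphical lasso (Yuan & Lin 2007) selects a graph by penalized likelihood. Cisneros-Velarde, Petersen and Oh (2020) identified its penalty with the radius of a DRO problem and calibrated that radius by a bootstrap procedure, RobSel. Theorem 1 of Tran, Cisneros-Velarde, Oh and Petersen (2022) states that the resulting FWER has limit at most $\alpha$ when $\Sigma$ is fixed and $n\to\infty$.

We strengthen this conclusion for a modified choice of penalty. There is reason to modify it. The proof of Tran et al. bounds the error rate by the probability that the whole limiting estimation error is nonzero, and that probability equals one. Moreover, Meinshausen (2008) gave a four-variable model in which no common penalty makes the graphical lasso select consistently. We therefore let the penalty depend on the edge, and we do not use the earlier theorem.

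Other guarantees fall into two groups. The first controls error rates. Partial correlation tests (Drton & Perlman 2007) need $n>d$, and the finite-sample bound of Banerjee, El Ghaoui and d'Aspremont (2008) concerns only edges between different connected components. For $d>n$ and maximum degree $s$, Ren, Sun, Zhang and Zhou (2015) obtained the optimal entrywise error $\sqrt{\log d/n}+s\log d/n$. Bootstrap methods with FWER control were developed by Chang, Qiu, Yao and Zou (2018), Neykov, Lu and Liu (2019), and Klaassen, Kück, Spindler and Chernozhukov (2023). The selection guarantees in these four papers are asymptotic and assume a bounded spectrum, which excludes models as simple as a long random walk.

The second group allows any condition number, but recovers the graph under the assumption that every edge has strength at least $\rho$. Misra, Vuffray and Lokhov (2020) use $O(s\rho^{-2}\log d)$ observations and time $d^{O(s)}$. Kelner, Koehler, Meka and Moitra (2020) achieve polynomial time for attractive and for walk-summable models, with $O(s\rho^{-4}\log d)$ observations in the latter case.

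Our results give finite-sample FWER control at any condition number, with arbitrarily weak edges allowed.

- Theorem 1 applies, in particular, when the density is a product of log-concave Gaussian factors of at most $q$ variables, and each variable shares factors with at most $s$ others. In time $d^{O(q)}\operatorname{poly}(n)$, it finds all edges stronger than a constant times $\sqrt{qs\log d/n}$. Walk-summable models are covered by $q=2$.
- Theorem 2 lowers the threshold to $(2+o(1))\sqrt{\log d/n}+O(s\log d/n)$, in polynomial time, on a class containing all sparse walk-summable and all sparse well-conditioned models.
- Theorem 3 gives matching lower bounds for the classes in Theorems 1 and 2.

## 2 Blockwise DRO formulation and finite-sample error rate

Let $X_1,\dots,X_n$ be independent copies of $X$, with $n,d\ge2$, and let $A_n=(a_{ij})=n^{-1}\sum_tX_tX_t^\top$. Write $\Xi=\{(i,j):\Omega_{ij}=0\}$. Our estimator is the graphical lasso

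$$\hat\Omega=\arg\min_{K\succ0}\Big\{\operatorname{tr}(KA_n)-\log\det K+\sum_{i,j}\lambda_{ij}|K_{ij}|\Big\}.\tag{1}$$

It minimizes the worst Gaussian loss over the ambiguity set $\{W:|W_{ij}-a_{ij}|\le\lambda_{ij}\}$. The radii are determined by a set $\hat E$ of pairs, which the algorithms below compute:

$$\lambda_{ii}=a_{ii}/n,\qquad \lambda_{ij}=0\ \text{ if }\{i,j\}\in\hat E,\qquad \lambda_{ij}=3\sqrt{a_{ii}a_{jj}}\ \text{ otherwise}.$$

Selection thus takes place in the choice of radii, and (1) supplies a positive definite fit.

**Lemma 1.** *Almost surely, the graph of $\hat\Omega$ is $\hat E$.*

*Proof.* The matrix $\tilde A=A_n+\operatorname{diag}(A_n)/n$ is positive definite, so (1) has a unique solution. Its inverse $W$ satisfies $W_{ii}=(1+1/n)a_{ii}$, and hence $|W_{ij}-a_{ij}|<3\sqrt{a_{ii}a_{jj}}$. The optimality conditions force $\hat\Omega_{ij}=0$ for pairs outside $\hat E$. So $\hat\Omega$ is the maximum likelihood fit to $\tilde A$ under the graph $\hat E$.

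Fix a graph $E$ and an edge $\{i,j\}\in E$. By the implicit function theorem, the fit under $E$ is real analytic on the connected set of data matrices with no zero column. Its $(i,j)$ entry is nonzero when columns $i$ and $j$ are equal and orthogonal to all other columns. That entry therefore vanishes only on a null set. There are finitely many graphs. ∎

To choose $\hat E$ we use a second DRO problem. Let $v(i)$ denote the $i$th coordinate of $v$, and put $\|v\|_n^2=v^\top A_nv$ and $\|v\|_\Sigma^2=v^\top\Sigma v$. Call a vector $q$-sparse if it has at most $q$ nonzero entries. For a block size $q$, define

$$\Lambda_n(v)=\min\Big\{\sum_a\|w_a\|_n:\ v=\sum_aw_a,\ \text{each }w_a\text{ is }q\text{-sparse}\Big\}.$$

Define $\Lambda_\Sigma$ in the same way from $\|\cdot\|_\Sigma$. For $q\le n$, $\Lambda_n$ is almost surely a norm. It is a standardized version of the overlapping group norm of Jacob, Obozinski and Vert (2009).

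Let $\mathcal U_\delta$ be the 2-Wasserstein ball of radius $\delta$ around the empirical measure, with distances measured in the dual norm $\Lambda_n^*$. For $q=1$ this is a standardized $\ell_\infty$ distance. As in Blanchet, Kang and Murthy (2019) and Blanchet and Kang (2017),

$$\sup_{Q\in\mathcal U_\delta}\{E_Q(v^\top X)^2\}^{1/2}=\|v\|_n+\delta\Lambda_n(v).$$

Robust prediction of variable $i$ from the others is therefore the problem

$$\hat\sigma_i=\min_{v(i)=1}\{\|v\|_n+\delta\Lambda_n(v)\}.\tag{2}$$

Let $\hat v_i$ be a minimizer. Problem (2) is a second-order cone program with $O(qd^q)$ variables.

The population counterparts are $\sigma_i=\Omega_{ii}^{-1/2}$ and $u_i=\sigma_i\Omega e_i$. They satisfy

$$\|u_i\|_\Sigma=1,\qquad \Sigma u_i=\sigma_ie_i,\qquad \sigma_iu_i(i)=1,\qquad \sigma_ju_i(j)=-\rho_{ij}\quad(j\ne i).$$

The next lemma takes the place of the bootstrap in RobSel. It gives a radius that does not depend on $\Sigma$. Set

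$$\varepsilon(q,\alpha)=\frac{\sqrt{q+1}+\sqrt{2\log(2d^{q+1}/\alpha)}}{\sqrt n}.$$

**Lemma 2.** *Suppose $\varepsilon=\varepsilon(q,\alpha)<1$. With probability at least $1-\alpha$,*

$$(1-\varepsilon)\|v\|_\Sigma\le\|v\|_n\le(1+\varepsilon)\|v\|_\Sigma\tag{3}$$

*for every $v$ that is the sum of a $q$-sparse vector and a multiple of some $u_i$. On this event, with $r=2\varepsilon/(1-\varepsilon)$,*

$$\left|\frac{v^\top A_nu_i}{\|u_i\|_n}-\sigma_iv(i)\right|\le r\Lambda_n(v)\qquad\text{for all }i\text{ and all }v\in\mathbb R^d.\tag{4}$$

*Proof.* The singular values of an $n\times p$ standard Gaussian matrix, $p\le n$, lie within $\sqrt p+x$ of $\sqrt n$, except with probability $2e^{-x^2/2}$ (Davidson & Szarek 2001, Theorem II.13). The vectors in (3) lie in at most $d^{q+1}$ fixed subspaces of dimension at most $q+1$. Apply the bound in a $\Sigma$-orthonormal basis of each subspace to obtain (3).

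It suffices to prove (4) for $q$-sparse $v$, with $\|v\|_n$ in place of $\Lambda_n(v)$. In the basis just chosen, the empirical quadratic form is $B^2$, where $B$ is symmetric and $\|B-I\|\le\varepsilon$. The vector $u_i$ becomes a unit vector $u$, and the difference in (4) equals

$$(Bv)^\top\big(Bu/\|Bu\|-B^{-1}u\big).$$

Now $\|Bv\|=\|v\|_n$ and $\|B^{-1}u-u\|\le\varepsilon/(1-\varepsilon)$. Also

$$\big\|Bu/\|Bu\|-u\big\|\le\|Bu-u\|/\|Bu\|^{1/2}\le\varepsilon/(1-\varepsilon).$$

The Cauchy–Schwarz inequality gives (4). ∎

### 2.1 Family-wise error rate control with blockwise RobSel

Define

$$\tau_q(\Sigma)=\max_i\Lambda_\Sigma(u_i)\ge1,\qquad \mathcal T(q,\tau)=\{\Sigma:\tau_q(\Sigma)\le\tau\}.$$

The number $\tau_q$ measures the cost of writing each standardized regression residual as a sum of terms involving $q$ variables. Proposition 1 below bounds it for several model classes.

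> **Algorithm 1** (Blockwise RobSel)
>
> Input: the observations, $\alpha\in(0,1)$, $q\in\mathbb N$ and $\tau\ge1$.
>
> 1. Set $\varepsilon=\varepsilon(q,\alpha)$. If $\tau\varepsilon>1/25$, return $\hat E=\emptyset$.
> 2. Solve (2) for every $i$, with radius $\delta=4\varepsilon/(1-\varepsilon)$.
> 3. For $i<j$, set $\hat\rho_{ij}=-\hat\sigma_i\hat v_j(i)/\hat\sigma_j$.
> 4. Return $\hat E=\{\{i,j\}:|\hat\rho_{ij}|>13\tau\varepsilon\}$.

**Theorem 1** (Finite-sample FWER). *Let $\hat\Omega$ solve (1) with $\hat E$ from Algorithm 1. For all $n,d\ge2$ and every $\Sigma\in\mathcal T(q,\tau)$,*

$$\mathbb P\big(\hat\Omega_{ij}\ne0\text{ for some }(i,j)\in\Xi\big)\le\alpha.\tag{5}$$

*More precisely, with probability at least $1-\alpha$, the graph of $\hat\Omega$ has no false edge and contains every edge with $|\rho_{ij}|\ge44\tau\varepsilon$. If $\tau\varepsilon\le1/25$, then on the same event $\max_{i<j}|\hat\rho_{ij}-\rho_{ij}|\le33\tau\varepsilon$.*

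*Proof.* By Lemma 1 it suffices to study $\hat E$. If $\tau\varepsilon>1/25$, the claims are trivial. Otherwise, work on the event of Lemma 2 and set $\eta=13\tau\varepsilon/6<1/9$. Note that $\delta=2r$. By (3),

$$\Lambda_n(u_i)\le(1+\varepsilon)\tau.\tag{6}$$

Since $\varepsilon\le1/25$, this gives $r\Lambda_n(u_i)\le\eta$. Also $\big|\|u_i\|_n-1\big|\le\varepsilon\le\eta$.

The vector $\sigma_iu_i$ is feasible in (2), so $\hat\sigma_i\le(1+3\eta)\sigma_i$. Taking $v=\hat v_i$ in (4) gives

$$\sigma_i\le\|\hat v_i\|_n+r\Lambda_n(\hat v_i)=\hat\sigma_i-r\Lambda_n(\hat v_i).$$

In particular $\|\hat v_i\|_n\ge2\sigma_i-\hat\sigma_i$. Therefore

$$1\le\frac{\hat\sigma_i}{\sigma_i}\le1+3\eta,\qquad \frac{r\Lambda_n(\hat v_i)}{\hat\sigma_i}\le\frac{3\eta}{1+3\eta},\qquad (1-3\eta)\sigma_i\le\|\hat v_i\|_n\le\hat\sigma_i.\tag{7}$$

Since $\|\hat v_j\|_n>0$, the optimality condition for (2) at node $j$ reads

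$$A_n\hat v_j/\|\hat v_j\|_n+\delta z=\mu e_j,\qquad \Lambda_n^*(z)\le1,\qquad z^\top\hat v_j=\Lambda_n(\hat v_j).$$

Multiplying by $\hat v_j^\top$ shows that $\mu=\hat\sigma_j$. Multiplying by $u_i^\top$, for $i\ne j$, gives

$$\left|\frac{u_i^\top A_n\hat v_j}{\|\hat v_j\|_n}+\frac{\hat\sigma_j}{\sigma_j}\rho_{ij}\right|\le\delta\Lambda_n(u_i)\le2\eta.$$

The same inner product appears in (4) with $v=\hat v_j$. We eliminate it and put

$$c_{ij}=\frac{\hat\sigma_i\|\hat v_j\|_n}{\sigma_i\sigma_j\|u_i\|_n}.$$

Using (7), we obtain

$$|\hat\rho_{ij}-c_{ij}\rho_{ij}|\le(1+3\eta)\left(\frac{2\eta}{1-\eta}+\frac{3\eta}{1+3\eta}\right)\le6\eta=13\tau\varepsilon.$$

No pair with $\rho_{ij}=0$ is therefore selected, which proves (5).

Finally, (7) gives

$$\frac{1-3\eta}{1+\eta}\le c_{ij}\le\frac{(1+3\eta)^2}{1-\eta}.$$

For $\eta\le1/9$ this implies $c_{ij}\ge3/5$ and $|c_{ij}-1|\le9\eta$. Hence every edge with $|\rho_{ij}|>20\eta$ is selected, and $|\hat\rho_{ij}-\rho_{ij}|\le15\eta$. ∎

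Evaluating $u_i^\top A_n\hat v_j$ in two ways is an idea from the analysis of CLIME (Cai, Liu & Luo 2011). Enlarging a dictionary to overcome ill-conditioning was studied for sparse regression by Kelner, Koehler, Meka and Rohatgi (2023), who had earlier treated designs with a known graph of small treewidth (2021). The point of the next result is that one dictionary, consisting of all standardized $q$-sparse vectors, works without knowledge of the graph or of its factors.

Say that $\Omega$ has a *$(q,s)$-factorization* if $\Omega=\sum_aw_aw_a^\top$, where each $w_a$ is $q$-sparse and each variable shares a support with at most $s$ other variables in total. This adds a degree bound to the factor width of Boman, Chen, Parekh and Toledo (2005).

**Proposition 1.** *Suppose the graph of $\Omega$ has maximum degree at most $s$.*

*(a) Without further assumptions, $\tau_{s+1}(\Sigma)=1$.*

*(b) If $\Omega$ has a $(q,s)$-factorization, then $\tau_q(\Sigma)\le\sqrt{s+1}$.*

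*(c) If the graph has treewidth at most $w$, then $\tau_{2w+2}(\Sigma)\le\sqrt{2(w+1)(s+1)}$.*

*(d) If the correlation matrix has smallest eigenvalue $\phi$, then $\tau_1(\Sigma)\le\sqrt{(s+1)/\phi}$.*

*Proof.* Each $u_i$ is $(s+1)$-sparse and has $\|u_i\|_\Sigma=1$. This gives (a), and (d) follows by the Cauchy–Schwarz inequality.

For (b), let $M$ be the sum of the terms $w_aw_a^\top$ with $w_a(i)\ne0$. Then $M\preceq\Omega$ and $M$ has rank at most $s+1$, so $\operatorname{tr}(\Sigma M)\le s+1$. Since $u_i=\sigma_i\sum_aw_a(i)w_a$ and $\sum_aw_a(i)^2=\sigma_i^{-2}$,

$$\Lambda_\Sigma(u_i)\le\sigma_i\sum_a|w_a(i)|\,\|w_a\|_\Sigma\le\sqrt{\operatorname{tr}(\Sigma M)}.\tag{8}$$

For (c), take a rooted tree decomposition with bags of size at most $w+1$. Mark one bag containing $i$ and one containing each neighbor of $i$, and close the marked set under least common ancestors. At most $2(s+1)$ bags are marked, so their union $T$ has at most $2(w+1)(s+1)$ vertices.

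Each component of the unmarked part of the tree touches at most two marked bags. If it touches two, one is the nearest marked ancestor of the other. Thus the graph of the Schur complement $(\Sigma_{TT})^{-1}$ has a tree decomposition obtained by joining each marked bag with its nearest marked ancestor. These new bags have size at most $2w+2$.

Cholesky elimination from the leaves now writes $(\Sigma_{TT})^{-1}$ as a sum of terms $w_aw_a^\top$ with $(2w+2)$-sparse $w_a$. Because $T$ contains $i$ and all its neighbors, marginalizing to $T$ leaves $u_i$ unchanged. Apply (8) in the marginal model, where the trace is at most $|T|$. ∎

In the setting of Tran et al., $d$ is fixed and $\Sigma$ is arbitrary. The choice $q=d$, $\tau=1$ then gives (5) for every $n$, and exact recovery with probability at least $1-\alpha$ for all large $n$.

Parts (b) and (c) allow $d$ to be exponentially large, with a running time whose exponent does not depend on $s$. Part (b) includes every Gaussian Bayesian network with at most $q-1$ parents per node and moral graph of degree at most $s$. Its ordering is unknown, and its coefficients and noise variances are arbitrary. For these models, $O(qs\rho^{-2}\log(d/\alpha))$ observations suffice to find every edge of strength $\rho$ with no false edge.

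The input $\tau$ can also be computed from the data when only a degree bound $s$ is known, in the manner of the sparsity certificates of Gautier and Tsybakov (2011). Let $\hat C$ be $A_n$ scaled to unit diagonal. For any symmetric $B$, possibly data dependent, set

$$\hat\phi=\lambda_{\min}(B)-(s+1)\max_{i,j}|B_{ij}-\hat C_{ij}|.$$

Every $(s+1)$-sparse $x$ satisfies $x^\top\hat Cx\ge\hat\phi\|x\|_2^2$. If $\hat\phi>0$, then (3) implies (6) with $q=1$ and $\tau=\sqrt{(s+1)/\hat\phi}$. If $\hat\phi\le0$, return the empty graph. The model class entered the proof only through (6), so this version satisfies (5) for every $\Omega$ of degree at most $s$.

### 2.2 Matching an oracle partial correlation test

Call a positive definite matrix *scaled diagonally dominant* (SDD) if it becomes diagonally dominant after a rescaling of the variables. Precision matrices of walk-summable models are SDD, and these include all forests and all attractive models (Malioutov, Johnson & Willsky 2006). For $\kappa\ge1$ and $s\ge1$, define

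$$\mathcal W(\kappa,s)=\{\Sigma:\ \Omega\text{ has degree at most }s,\ \ M\preceq\Omega\preceq\kappa M\text{ for some SDD matrix }M\}.$$

Among models of degree at most $s$, this class contains all walk-summable ones, whatever their condition number, and all those with condition number at most $\kappa$.

On this class, blocks of two variables give a sharper result. For $i\notin S$, let $F_i(S)$ be the mean squared residual in the least squares regression of variable $i$ on the variables in $S$. For $V\ni i,j$, let $r_{ij}(V)$ be the sample partial correlation of $i$ and $j$ given the rest of $V$. If $N_i$ is the true neighborhood of $i$, the oracle statistic is

$$r^*_{ij}=r_{ij}(N_i\cup N_j\cup\{i,j\}).$$

> **Algorithm 2** (Pairwise refinement)
>
> Input: the observations, $\alpha$, $\kappa$ and $s$.
>
> 1. Set $k=\lceil132\kappa^2s\rceil$, $m=2k+2s+2$ and $\varepsilon=\varepsilon(m,\alpha/d)$. If $\varepsilon>1/6$, return $\hat E=\emptyset$.
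> 2. For each $i$, let $S_i$ consist of the best single predictor of variable $i$. Repeat the following round $\lceil16\kappa s\log n\rceil$ times:
>    - add the set of at most two variables, other than $i$, that lowers $F_i$ most;
>    - while $|S_i|>k$, delete the variable whose removal raises $F_i$ least.
> 3. Let $t>0$ be such that $t^2$ is the upper $2\alpha/d^2$ quantile of $\mathrm{Beta}\big(\tfrac12,\tfrac{n-2s-1}2\big)$.
> 4. Return $\hat E=\{\{i,j\}:|r_{ij}(S_i\cup S_j\cup\{i,j\})|>t+32\varepsilon^2\}$.

The number of arithmetic operations is bounded by a fixed polynomial in $n$ and $d$. Exchange steps of this kind were analyzed for well-conditioned problems by Shalev-Shwartz, Srebro and Zhang (2010). Starting from the best single predictor follows Kelner et al. (2020).

**Theorem 2** (Oracle detection threshold). *Let $\hat\Omega$ solve (1) with $\hat E$ from Algorithm 2. Then (5) holds for all $n,d\ge2$ and every $\Sigma\in\mathcal W(\kappa,s)$. If $\varepsilon\le1/6$, then with probability at least $1-\alpha/d$ the graph of $\hat\Omega$ contains every pair with $|r^*_{ij}|>t+64\varepsilon^2$.*

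*Proof.* We may assume $\varepsilon\le1/6$. Work on the event (3) with block size $m$, which has probability at least $1-\alpha/d$. All index sets below have at most $m$ elements. Put $\bar\kappa=2\kappa$ and $\nu=4\varepsilon^2$.

*Step 1: consequences of (3).* Principal submatrices and Schur complements preserve diagonal dominance (Carlson & Markham 1979), and hence the SDD property. They also preserve the order $\preceq$. Since $(1+\varepsilon)^2/(1-\varepsilon)^2\le2$, every principal submatrix $J$ of $((A_n)_{UU})^{-1}$, for $|U|\le m$, satisfies

$$M\preceq J\preceq\bar\kappa M\quad\text{for some SDD matrix }M.\tag{9}$$

An SDD matrix is a sum $\sum_aw_aw_a^\top$ with 2-sparse $w_a$. Consequently $M\preceq2\operatorname{diag}(M)$, and

$$\sum_aw_a^\top J^{-1}w_a\le\dim J,\qquad J\preceq2\bar\kappa\operatorname{diag}(J).\tag{10}$$

Fix $i$ and write $F=F_i$ and $N=N_i$. Let $\mathbf X$ be the data matrix divided by $\sqrt n$, let $y$ be its $i$th column, and let $P_S$ project onto the span of the columns in $S$.

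Wielandt's inequality states that if a quadratic form has eigenvalues in $[b_1,b_2]\subset(0,\infty)$, then orthogonal vectors have absolute correlation at most $(b_2-b_1)/(b_2+b_1)$ in that form. The vector $u_i$ is $\Sigma$-orthogonal to every $v$ with $v(i)=0$. By (3), the true residual $\xi=\sigma_i\mathbf Xu_i$ therefore satisfies $\|P_U\xi\|\le2\varepsilon\|\xi\|$ whenever $i\notin U$. If also $N\subseteq U$, then

$$F(U)=\|(I-P_U)\xi\|^2\ge(1-\nu)F(N).\tag{11}$$

Define $D(S)=F(S)/F(N)-1+2\nu$, which is positive by (11), and set $\theta=1/(\bar\kappa s)$.

*Step 2: adding a pair.* Let $\Delta$ be the largest decrease in $F$ obtainable by adding at most two variables to $S$. Put $T=N\setminus S$, $Z=(I-P_S)\mathbf X_T$, $g=Z^\top y$ and $J=(Z^\top Z)^{-1}$. This $J$ is a matrix of the kind in (9). Every 2-sparse $w$ satisfies $(w^\top g)^2\le\Delta\,w^\top J^{-1}w$. By (9) and (10),

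$$F(S)-F(S\cup N)=g^\top Jg\le\bar\kappa\sum_a(w_a^\top g)^2\le\bar\kappa s\Delta.$$

The bound is trivial if $T$ is empty. Since $F(S\cup N)\le F(N)$, the enlarged set $S^+$ satisfies

$$D(S^+)\le(1-\theta)D(S)+2\theta\nu\le(1-\theta/2)\max\{D(S),4\nu\}.\tag{12}$$

*Step 3: deleting a variable.* Suppose $k<|S|\le k+2$. Put $U=S\cup N$, $J=((A_n)_{UU})^{-1}$ and $J'=((A_n)_{SS})^{-1}$. If $\beta$ is the vector of regression coefficients on $S$, deleting $l$ raises $F$ by $\beta(l)^2/J'_{ll}$. Let $\ell$ be the smallest of these increases.

The matrix $J_{SS}-J'$ is positive semidefinite and has rank at most $|N\setminus S|$. By (10) it is at most $2\bar\kappa\operatorname{diag}(J_{SS})$. Scaling by this diagonal and taking the trace gives

$$\sum_{l\in S}(1-J'_{ll}/J_{ll})\le2\bar\kappa|N\setminus S|,\qquad\text{so}\qquad\sum_{l\in S\setminus N}J'_{ll}/J_{ll}\ge k-2\bar\kappa s\ge32\bar\kappa^2s.$$

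Write $(P_S-P_N)y=\mathbf X_Uh$. Then $h(l)=\beta(l)$ for $l\in S\setminus N$, and (10) yields

$$\|(P_S-P_N)y\|^2=h^\top J^{-1}h\ge\frac1{2\bar\kappa}\sum_{l\in S\setminus N}\frac{\beta(l)^2}{J_{ll}}\ge16\bar\kappa s\,\ell.$$

On the other hand, by (11),

$$\|(P_S-P_N)y\|^2\le2\{F(S)-F(U)\}+2\{F(N)-F(U)\}\le2F(N)D(S).$$

One deletion therefore multiplies $D$ by at most $1+\theta/8$.

*Step 4: the final sets.* A round has at most two deletions, and $(1+\theta/8)^2(1-\theta/2)\le e^{-\theta/4}$. By (12), each round replaces $D$ by at most $e^{-\theta/4}\max\{D,4\nu\}$.

Let $S^0$ be the starting set. Every 2-sparse $w$ satisfies $w(i)^2F(S^0)\le\|w\|_n^2$. Applying (9) and (10) on $N\cup\{i\}$ gives

$$\frac1{F(N)}=J_{ii}\le\bar\kappa\sum_aw_a(i)^2\le\frac{\bar\kappa(s+1)}{F(S^0)}.$$

Thus $D(S^0)\le\bar\kappa(s+1)\le n$, where we used $\varepsilon\le1/6$. Over all rounds the contraction factor is at most $n^{-2}$, and $4\nu\ge1/n$. Hence $D(S_i)\le4\nu$, that is,

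$$F_i(S_i)\le(1+2\nu)F_i(N_i)\quad\text{for every }i.\tag{13}$$

*Step 5: comparison with the oracle.* For $V\ni i,j$, let $H^V$ be the $2\times2$ block of $((A_n)_{VV})^{-1}$ indexed by $i$ and $j$. Then $H^V_{ii}=1/F_i(V\setminus\{i\})$, and $H^V\preceq H^U$ when $V\subseteq U$.

Suppose both diagonal entries of $H^V$ are at least $1-\zeta$ times those of $H^U$. Scale both matrices so that $H^U$ has unit diagonal. Their off-diagonal entries then differ by at most $\zeta$, because $H^U-H^V$ is positive semidefinite. Normalizing $H^V$ to unit diagonal changes its off-diagonal entry by at most another $\zeta$. So $|r_{ij}(V)-r_{ij}(U)|\le2\zeta$.

Take $V^*=N_i\cup N_j\cup\{i,j\}$, $\hat V=S_i\cup S_j\cup\{i,j\}$ and $U=V^*\cup\hat V$. By (11), we may use $\zeta=\nu$ for $V^*$. By (11) and (13), we may use $\zeta=3\nu$ for $\hat V$. Therefore

$$|r_{ij}(\hat V)-r^*_{ij}|\le8\nu=32\varepsilon^2\quad\text{for all }i<j.$$

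With Lemma 1, this proves the detection claim. It also shows that a selected pair must have $|r^*_{ij}|>t$.

If $\Omega_{ij}=0$, then $(r^*_{ij})^2$ has the $\mathrm{Beta}\big(\frac12,\frac{n-p-1}2\big)$ law with $p=|V^*|-2\le2s$. This law is stochastically increasing in $p$. The FWER is thus at most

$$\frac\alpha d+\binom d2\frac{2\alpha}{d^2}=\alpha.\qquad∎$$

To read off the threshold, fix $\alpha$ and $\kappa$, and let $d\to\infty$ with $s\log d=o(n)$. The usual spherical cap bound gives $t^2\le2\log(d^2/\alpha)/(n-2s)$. Also $r^*_{ij}$ is distributed as a sample correlation from at least $n-2s$ observations with population value $\rho_{ij}$. For any fixed $\gamma>0$, an edge is therefore selected with probability tending to one if

$$|\rho_{ij}|\ge(2+\gamma)\sqrt{\frac{\log d}n}+C\kappa^2\frac{s\log d}n,\tag{14}$$

where $C$ is an absolute constant.

## 3 Limits of edge detection under error control

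We now show that these thresholds cannot be improved in general, even with unlimited computation. Let $\mathbb P_e$ be the law of the sample when all variances are one, the pair $e$ has correlation $\rho$, and all other correlations vanish. The only edge of this model is $e$. Cases (a) and (b) below use a sparse mixture argument of the kind in Ren et al. (2015).

**Theorem 3** (Lower bounds). *Fix $\alpha,\gamma\in(0,1)$ and let $d\to\infty$, with $n,q,\tau,s$ allowed to depend on $d$. Consider one of the following cases, and suppose that $\rho\to0$.*

*(a) The class is $\mathcal T(q,\tau)$, with $\tau\ge2$ and $\tau^2qn\le d^{1-\gamma}$, and $\rho=(\gamma/9)\,\tau\sqrt{q\log d/n}$.*

*(b) The class is $\mathcal W(1,s)$, with $s\ge2$ and $s^2\le d^{1-\gamma}$, and $\rho=\gamma s\log d/(16n)$.*

*(c) The class is $\mathcal W(1,1)$, and $\rho=(2-\gamma)\sqrt{\log d/n}$.*

*For large $d$ the class contains all the one-edge models above. If a selection rule $\tilde E$ has FWER at most $\alpha$ on the class, then*

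$$\min_e\mathbb P_e(e\in\tilde E)\le\alpha+o(1).$$

*Proof.* A one-edge model has a diagonally dominant precision matrix, and $\tau_q\le\tau_1=\sqrt{(1+\rho)/(1-\rho)}$. This gives the first claim.

Take $p=\lfloor\tau\sqrt{qn/\log d}\rfloor$ in case (a), where $p\to\infty$, and $p=s-1$ in case (b). In both cases, for large $d$,

$$p^2\le d^{1-\gamma},\qquad\rho\le\gamma p\log d/(8n).\tag{15}$$

For $S\subseteq\{3,\dots,d\}$ of size $p$, define a model $\mathbb Q_S$ as follows. Let $X(3),\dots,X(d),\xi_1,\xi_2$ be independent standard normal variables, and set

$$W_S=p^{-1/2}\sum_{l\in S}X(l),\qquad X(b)=\sqrt\rho\,W_S+\sqrt{1-\rho}\,\xi_b\quad(b=1,2).$$

Its precision matrix is

$$\Omega=\sum_{l\ge3}e_le_l^\top+u_1u_1^\top+u_2u_2^\top,\qquad u_b=\frac{e_b-\sqrt{\rho/p}\,\mathbf 1_S}{\sqrt{1-\rho}}.$$

In particular $\Omega_{12}=0$, and the degree is $p+1$.

This model belongs to the class for large $d$. In case (b), scaling the rows and columns in $S$ by $p^{-1/2}$ makes $\Omega$ diagonally dominant once $\rho\le1/9$. In case (a), split $S$ into blocks of size at most $q$. Since $\rho p/q\le\tau^2/9$,

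$$\Lambda_\Sigma(u_b)\le\frac{1+\sqrt{\rho\lceil p/q\rceil}}{\sqrt{1-\rho}}\le(1+o(1))(1+\tau/3)\le\tau.$$

For $l\ge3$, the formula for $\Omega$ gives $\Lambda_\Sigma(u_l)\le1+2\tau\sqrt{\rho/(1-\rho)}\le\tau$.

Let $e=\{1,2\}$. The model $\mathbb Q_S$ differs from $\mathbb P_e$ only in that $X(1)+X(2)$ and $W_S$ have squared correlation $c^2=2\rho/(1+\rho)$ instead of zero. With $L_S=d\mathbb Q_S/d\mathbb P_e$, Mehler's expansion gives, for $c^2\le1/2$,

$$E_e(L_SL_{S'})=\big(1-c^2|S\cap S'|/p\big)^{-n}\le\exp\big(4n\rho|S\cap S'|/p\big).$$

Average over independent uniform $S$ and $S'$. The hypergeometric moment generating function is bounded by the corresponding binomial one (Hoeffding 1963). By (15), the uniform mixture $\bar{\mathbb Q}$ of the $\mathbb Q_S$ satisfies

$$1+\chi^2(\bar{\mathbb Q},\mathbb P_e)\le\exp\Big(\frac{p^2}{d-2}\,e^{4n\rho/p}\Big)\le\exp\Big(\frac{d^{1-\gamma/2}}{d-2}\Big)\to1.$$

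Since $\bar{\mathbb Q}(e\in\tilde E)\le\alpha$, cases (a) and (b) follow.

For (c), let $\mathbb P_0$ correspond to $\Sigma=I$. The events $\{\tilde E=\{e\}\}$ are disjoint, so one of them has $\mathbb P_0$-probability at most $1/\binom d2$. Fix that $e$. Under $\mathbb P_e$, the log likelihood ratio against $\mathbb P_0$ has variance $n\rho^2$ and mean

$$-\tfrac n2\log(1-\rho^2)=\{(2-\gamma)^2/2+o(1)\}\log d.$$

By Chebyshev's inequality it exceeds $(2-\gamma)\log d$ with probability $o(1)$. Hence

$$\mathbb P_e(\tilde E=\{e\})\le d^{2-\gamma}\Big/\binom d2+o(1)=o(1).$$

Any other graph containing $e$ has a false edge, so $\mathbb P_e(e\in\tilde E)\le\alpha+o(1)$. ∎

In the stated ranges, case (a) matches the order $\tau\sqrt{q\log d/n}$ of Theorem 1 on $\mathcal T(q,\tau)$, and cases (b) and (c) match the two terms of (14). When $s=o(\sqrt{n/\log d})$, the second term of (14) is negligible. The optimal detection threshold on $\mathcal W(\kappa,s)$ is then $(2+o(1))\sqrt{\log d/n}$, and Algorithm 2 attains it.

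## 4 Discussion

With edge-specific radii, the graphical lasso satisfies the FWER bound at every sample size, including when $d\gg n$ and the covariance matrix is nearly singular. The condition number disappears because sampling error is measured relative to the variance of small blocks of variables. The trace bounds (8) and (10) then control how much these errors can accumulate.

The results concern the modified radii and make no claim for the original single-penalty RobSel. They require a structural bound from the user, and Theorem 3 shows that the attainable power must depend on such a bound. The constants are explicit but conservative, and we have not assessed the algorithms numerically. For $(q,s)$-factorizations with $q\ge3$, we leave open whether the threshold (14) can be reached in time $d^{O(q)}\operatorname{poly}(n)$.
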